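# Mixed Positive Semidefinite Programming: Tight Iteration Bounds for the Monotone Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration count of the algorithm of Jambulapati, Lee, Li, Padmanabhan and Tian [JLL+20] for mixed packing and covering semidefinite programs (SDPs). Its authors withdrew their proof of a polylogarithmic bound and left open whether the analysis can be repaired. We show that it cannot. On feasible instances with $d$ variables, packing dimension $n_p$, covering dimension $n_c$ and width $\rho$, the worst case is
$$\min\left\{n_c,\ d^{1/2},\ (n_pd)^{1/3},\ (n_p\rho)^{1/3},\ (d\rho)^{1/3}\right\}$$
iterations, up to factors polynomial in $\epsilon^{-1}\log(n_pn_cd\rho)$, where $\epsilon$ is the accuracy. The lower bound assumes that $\rho$ is at least a constant multiple of this last quantity. It also covers variants that increase the same coordinates by arbitrary amounts, and it holds for diagonal packing and tridiagonal covering matrices.

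In terms of $d$ alone, the answer is $\tilde\Theta(\sqrt d)$. For instances whose covering matrices are $\kappa$ times the packing matrices, as in preconditioning, the answer in terms of $\kappa$ is $\tilde\Theta(\sqrt\kappa)$. We also prove that a polylogarithmic bound does hold on feasible instances whose covering matrices share diagonal blocks of polylogarithmic size, whatever the packing matrices are.

## 1 Introduction

Positive linear programs (LPs) can be approximated in polylogarithmically many parallel iterations by a simple rule: start from a small vector, and repeatedly increase the coordinates that help the covering constraints more than they burden the packing constraints [LN93, You01, MRWZ16]. Polylogarithmic bounds are also known for pure packing SDPs [JY11, ALO16, PTZ16]. We study how fast the rule is when the covering constraint is a matrix inequality.

**Mixed positive semidefinite programs.** An instance consists of nonzero positive semidefinite (PSD) matrices $P_1,\dots,P_d$ of order $n_p$ and PSD matrices $C_1,\dots,C_d$ of order $n_c$. Write $P(x)=\sum_i x_iP_i$, $C(x)=\sum_i x_iC_i$ and $n=\max\{n_p,n_c\}$. The instance is *feasible* if some $x^\star\ge0$ satisfies
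$$P(x^\star)\preceq(1-\epsilon)I,\qquad C(x^\star)\succeq I. \tag{1}$$
A *$\Gamma$-solution* is a nonzero $x\ge 0$ with $\lambda_{\max}(P(x))\le\Gamma\lambda_{\min}(C(x))$. The *width* is $\rho=\max\{1,\max_i\|C_i\|/\|P_i\|\}$. Pure covering is the case $n_p=1$.

The algorithm of [JLL+20], restated below as Algorithm 1, was claimed to find a $(1+O(\epsilon))$-solution in $O(\epsilon^{-3}\log^3(nd\rho))$ iterations. A notice in the arXiv version retracts the proof of this bound, which assumed a monotonicity property that matrices need not have. The notice suggests that $\tilde O(d)$ iterations suffice and leaves the polylogarithmic bound open. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polynomial in $\epsilon^{-1}\log(nd\rho)$.

**Our contribution.** We close this gap as a function of all four parameters $n_p,n_c,d,\rho$. The polylogarithmic claim fails for mixed instances, for pure covering, and for instances with $C_i=\kappa P_i$. It survives, with a larger power of $\epsilon^{-1}$, for pure packing and for commuting covering matrices, and it extends to covering matrices with small blocks.

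### 1.1 Related work

**Positive semidefinite programming.** Algorithm 1 and its potential analysis are due to [JLL+20], who build on [You01, MRWZ16]. Jain and Yao [JY12] proposed a similar method for diagonal covering matrices. Their iteration bound (Lemma 8 there) rests on the same kind of monotonicity claim. The preconditioning work [JLM+23] gives a solver for $C_i=\kappa P_i$ whose iteration count is linear in $\kappa$. It also derives faster algorithms from the assumption that a polylogarithmic solver exists. Ovsiankin [Ovs26] records the gap in [JLL+20] as unresolved.

**Lower bounds.** For positive LPs, Klein and Young [KY15] prove lower bounds for Dantzig–Wolfe methods. Diakonikolas and Kornowski [DK26] determine the deterministic matrix-vector complexity of pure packing and covering up to logarithmic factors. These results do not decide our question, since the monotone rule is polylogarithmic on LPs at constant accuracy.

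**Reweighted least squares.** Our upper bounds adapt an argument of Christiano et al. [CKM+11], also used by Ene and Vladu [EV19]: either an average of the iterates is a certificate, or some residual is large and an energy rises quickly. Cube roots arise in those works for the same reason as here.

### 1.2 Technical challenges

**Failure of monotonicity is not enough.** In an LP, the unnormalized covering gradient of a variable can only fall. For matrices it can rise, so updating one variable can activate another. A lower bound needs polynomially many such events in sequence. Theorem 1.4 shows that no direct sum of constant-size examples can do this.

**Averaging loses too much.** Each variable is updated $\tilde O(1)$ times, which gives the bound $\tilde O(d)$. To improve it, we must show that a long run has large gradients. Averaging the algorithm's density matrices shows only that the weighted gradients of the updated variables sum to $\Omega(\epsilon T)$ over $T$ iterations. We need $\tilde\Omega(T^2)$.

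### 1.3 Our approach

**A front that moves slowly.** Our covering matrix is a weighted path with one heavy endpoint. Every solution must strengthen the last edge. The low-energy eigenvectors decay exponentially beyond the edges already strengthened, so the gradient exposes only a few new edges per iteration.

**Averaging square roots.** We average the square roots of the density matrices. Within a phase these are close in Frobenius norm, and averaging them yields the quadratic bound. We then charge large gradients to the growth of the covering potential in two ways.

### 1.4 Discussion of scope

We count iterations in exact arithmetic on feasible instances. On an arbitrary instance, one can stop at our upper bound and report infeasibility. Our lower bounds concern Algorithm 1 and the following class of methods, not all algorithms. We do not determine the exponent of $\epsilon$.

For an iterate $x^t$, define the density matrices
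$$Y_t=\frac{e^{P(x^t)}}{\operatorname{Tr}e^{P(x^t)}},\qquad Z_t=\frac{e^{-C(x^t)}}{\operatorname{Tr}e^{-C(x^t)}}.$$

**Definition 1.1.** A *$\Lambda$-monotone run* is a sequence $x^0\le x^1\le\cdots$ with $x_i^0=1/(d\|P_i\|)$ that obeys two rules.

- A step is taken from $x^t$ only if $\lambda_{\max}(P(x^t))\le\Lambda$ and $\lambda_{\min}(C(x^t))\le\Lambda$.
- The step changes coordinate $i$ only if $\langle C_i,Z_t\rangle\ge e^{-\Lambda}\langle P_i,Y_t\rangle$.

Step lengths are unrestricted and may depend on the whole instance. The class therefore includes line searches and very coarse gradient estimates.

### 1.5 Our results

**Main claims.** Define
$$R=\min\left\{n_c,\ d^{1/2},\ (n_pd)^{1/3},\ (n_p\rho)^{1/3},\ (d\rho)^{1/3}\right\}.$$
We assume throughout that $nd\ge2$ and $0<\epsilon\le1/20$.

**Theorem 1.2 (Lower bound).** Fix $n_p,n_c,d,\rho$ and an integer $\Lambda\ge4\epsilon^{-1}\log(nd\rho)$. Suppose $\rho\ge32\Lambda$ and $R\ge60\Lambda$. There is a feasible instance with $d$ variables, dimensions at most $n_p$ and $n_c$, and width at most $\rho$, on which every $\Lambda$-monotone run needs at least $R/(240\Lambda^2)$ steps to reach even a $\Lambda$-solution. In particular, Algorithm 1 performs at least this many iterations. The packing matrices are diagonal and the covering matrices are tridiagonal.

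**Theorem 1.3 (Proportional instances).** Fix $n,d$ and $\kappa\ge1$. Let $\Lambda=\lceil4\epsilon^{-1}\log(nd\kappa)\rceil$ and suppose $R'=\min\{n,\sqrt d,\sqrt\kappa\}\ge60\Lambda$. There is a feasible instance of dimension at most $n$, with $N\le\min\{d,\kappa\}$ variables and $C_i=NP_i$, on which Algorithm 1 performs at least $R'/(240\Lambda^2)$ iterations. Each $P_i$ equals $p_ip_i^\top$ for a vector $p_i$ with at most two nonzero entries.

**Theorem 1.4 (Upper bound).** Let $x^\star$ satisfy (1), and put $\beta=\|C(x^\star)\|$. Suppose that in some orthonormal basis all $C_i$ are block diagonal with common blocks of size at most $k$; one may always take $k=n_c$. Then Algorithm 1 performs $\tilde O(\min\{R,\ k,\ \sqrt\beta\})$ iterations.

For the least admissible $\Lambda$, the conditions $R\ge60\Lambda$ and $R'\ge60\Lambda$ exclude only cases where the upper bound is already $\tilde O(1)$.

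**Specializations.** These theorems give the following worst cases on feasible instances. In the first two rows, the lower bounds use the width assumption of Theorem 1.2.

| Instances | Iterations |
|---|---|
| Mixed, in terms of $d$ alone | $\tilde\Theta(\sqrt d)$ |
| Pure covering | $\tilde\Theta(\min\{n_c,d^{1/3},\rho^{1/3}\})$ |
| $C_i\preceq\kappa P_i$ for all $i$ | $\tilde\Theta(\min\{n,\sqrt d,\sqrt\kappa\})$ |
| Covering blocks of size $k$, in terms of $k$ alone | $\tilde\Theta(k)$ |
| Commuting covering matrices, or pure packing | $\tilde O(1)$ |

For constant $\epsilon$, width $O(\log d)$ already permits $\tilde\Omega(d^{1/3})$ iterations. So even a bound polynomial in $\rho$ and $\log(nd)$ is false.

The paper is organized as follows.

- **Section 2: Preliminaries.** The algorithm and its basic properties.
- **Section 3: Lower Bound Analysis.** Proofs of Theorems 1.2 and 1.3.
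- **Section 4: Convergence Analysis.** Proof of Theorem 1.4.
- **Section 5: Future Work.** Remaining questions about the algorithm.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}AB$ for symmetric $A,B$. Logarithms are natural. Let $\operatorname{smax}(A)=\log\operatorname{Tr}e^A$ and $\operatorname{smin}(A)=-\log\operatorname{Tr}e^{-A}$.

### 2.2 Useful facts

For symmetric matrices of order at most $n$, we use the following standard facts.

- If $A\preceq B$, then $\operatorname{Tr}e^A\le\operatorname{Tr}e^B$.
- (Golden–Thompson) $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$.
- Both $\operatorname{smax}(A)-\lambda_{\max}(A)$ and $\lambda_{\min}(A)-\operatorname{smin}(A)$ lie in $[0,\log n]$.

We also need a first-order version of the covering potential bound of [JLL+20, Section 4.2]. Appendix A gives a short proof along their lines.

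**Lemma 2.1 (Covering progress).** Let $K\ge2$, $0\preceq B\preceq\Psi/(16K)$ and $\lambda_{\min}(\Psi)\le K$. With $Z=e^{-\Psi}/\operatorname{Tr}e^{-\Psi}$,
$$\operatorname{smin}(\Psi+B)-\operatorname{smin}(\Psi)\ge\tfrac23\langle B,Z\rangle-ne^{-K}.$$

### 2.3 Setup

**Algorithm 1** ([JLL+20]). Set $K=4\epsilon^{-1}\log(nd\rho)$ and $x^0_i=1/(d\|P_i\|)$. For $t=0,1,\dots$:

1. If $\lambda_{\max}(P(x^t))>K$ or $\lambda_{\min}(C(x^t))>K$, return $x^t$.
2. Let $W_t=\{i:\langle P_i,Y_t\rangle\le(1-\epsilon/2)\langle C_i,Z_t\rangle\}$. If $W_t$ is empty, report infeasibility.
3. Obtain $x^{t+1}$ by multiplying each $x_i^t$ with $i\in W_t$ by
$$1+\frac1{16K}\left(1-\frac{\langle P_i,Y_t\rangle}{\langle C_i,Z_t\rangle}\right).$$

An *iteration* is an execution of step 3. Its multipliers lie between $1+\epsilon/(32K)$ and $1+1/(16K)$. We write
$$g_i^t=\langle C_i,Z_t\rangle,\qquad\phi_t=\operatorname{smin}(C(x^t)),\qquad M=1+\lceil64K\epsilon^{-1}\log(dK)\rceil.$$
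The sequence $\phi_t$ is nondecreasing. Our assumptions give $K\ge55$, $\epsilon^{-1}\le K/2$ and $\log(nd)\le K/80$. Hence $M\le5K^3$ and $ndM\le e^K$.

**Lemma 2.2 (Basic properties).** Suppose $x^\star$ satisfies (1).

1. Each $i$ belongs to at most $M$ of the sets $W_t$, so there are at most $dM$ iterations.
2. We have $\sum_{i\notin W_t}x_i^\star g_i^t\le1-\epsilon/2$, and $W_t$ is never empty.
3. The returned vector is a $3$-solution.

*Proof.* At every iteration, $x_i^t\le K/\|P_i\|=dKx_i^0$. An update adds at least $\epsilon/(64K)$ to $\log x_i$. This proves the first claim.

For the second, the definition of $W_t$ gives
$$\sum_{i\notin W_t}x_i^\star g_i^t\le\frac{\langle P(x^\star),Y_t\rangle}{1-\epsilon/2}\le1-\frac\epsilon2,$$
whereas the sum over all $i$ is at least $1$.

For the third, let $A=P(x^{t+1}-x^t)\preceq I/16$ and $B=C(x^{t+1}-x^t)$. By Golden–Thompson, the definition of $W_t$ and Lemma 2.1, the iteration raises $\operatorname{smax}(P(x))$ by at most
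$$\log\langle e^A,Y_t\rangle\le\tfrac{17}{16}\langle A,Y_t\rangle\le\tfrac{17}{16}\langle B,Z_t\rangle\le2(\phi_{t+1}-\phi_t+ne^{-K}).$$
Sum over at most $dM$ iterations, using $P(x^0)\preceq I$ and $\phi_0\ge-\log n$. The returned $x$ satisfies
$$\lambda_{\max}(P(x))\le2\lambda_{\min}(C(x))+3\log n+3\le2\lambda_{\min}(C(x))+K/3.$$
One of these two eigenvalues exceeds $K$, and the claim follows in either case. ∎

The potential analysis of [JLL+20], which their notice leaves in place, improves the factor $3$ to $1+3\epsilon$. We do not need this.

## 3 Lower Bound Analysis

Fix integers $L,\Lambda\ge1$, and put
$$\mu=50\Lambda^2L,\qquad\bar w=8L\mu=400\Lambda^2L^2.$$

### 3.1 A path with a heavy endpoint

In the space with orthonormal basis $e_0,\dots,e_L$, define the edge vectors
$$b_1=e_1-\mu^{-1/2}e_0,\qquad b_j=e_j-e_{j-1}\quad(2\le j\le L),\qquad b_{L+1}=-e_L.$$
For nonnegative edge weights $w$ and *anchor weights* $v$, let
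$$H(w,v)=\sum_{j=1}^{L+1}w_jb_jb_j^\top+\sum_{j=1}^Lv_je_je_j^\top.$$
This matrix is tridiagonal. Coordinate $0$ has no anchor.

**Lemma 3.1 (Smallest eigenvalue).** If every $w_j\ge\bar w/2$, then $H(w,v)\succeq I$. For all $w,v\ge0$,
$$\lambda_{\min}(H(w,v))\le\frac{w_{L+1}+\sum_jv_j}{\mu}.$$

*Proof.* Given $u$, set $y_0=u_0/\sqrt\mu$, $y_j=u_j$ for $1\le j\le L$, and $y_{L+1}=0$. Then $b_j^\top u=y_j-y_{j-1}$. By Cauchy–Schwarz, every $y_i^2$ is at most $(L+1)\sum_j(b_j^\top u)^2$. Therefore
$$\|u\|^2\le(\mu+L)(L+1)\sum_j(b_j^\top u)^2\le\frac{\bar w}2\sum_j(b_j^\top u)^2.$$
For the second claim, take $y_0=\dots=y_L=1$. ∎

The next lemma is an elementary decay estimate of the Combes–Thomas type [CT73].

**Lemma 3.2 (Decay beyond the front).** Let $f\ge1$ be an integer. Suppose $v_j\ge8\Lambda$ for all $j$, and $w_j\le1$ for all $j>f$. Let $\Psi=H(w,v)\oplus E$, where $E$ is PSD and possibly empty, and suppose $\lambda_{\min}(\Psi)\le\Lambda$. Then $Z=e^{-\Psi}/\operatorname{Tr}e^{-\Psi}$ satisfies
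$$b_j^\top Zb_j\le8e^{-3\Lambda}\qquad\text{for all }j>f+2\Lambda.$$

*Proof.* Let $u$ be a unit eigenvector of $H(w,v)$ with eigenvalue $\lambda\le4\Lambda$, and set $u_{L+1}=0$. For $f<j\le L$,
$$(w_j+w_{j+1}+v_j-\lambda)u_j=w_ju_{j-1}+w_{j+1}u_{j+1}.$$
If $|u_{j+1}|\le|u_j|$, this gives $(w_j+4\Lambda)|u_j|\le w_j|u_{j-1}|$, and so $|u_j|\le|u_{j-1}|/e$. Downward induction from $j=L$ proves this for all $f<j\le L$. Thus $u_j^2\le e^{-2(j-f)}$.

Since $\operatorname{Tr}e^{-\Psi}\ge e^{-\Lambda}$, each eigenvector with eigenvalue above $4\Lambda$ has weight at most $e^{-3\Lambda}$ in $Z$. The squares of the $j$-th coordinates of these eigenvectors sum to at most $1$. Hence, for $f+2\Lambda\le j\le L$,
$$Z_{jj}\le e^{-4\Lambda}+e^{-3\Lambda}\le2e^{-3\Lambda}.$$
Finally, $b_j^\top Zb_j\le2Z_{j-1,j-1}+2Z_{jj}$, where the last term is absent for $j=L+1$. ∎

### 3.2 Speed of the front

An *edge variable* for edge $j$ is a variable $i$ with $C_i=\gamma b_jb_j^\top$, where $0<\gamma\le d\|P_i\|$.

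**Lemma 3.3 (Slow runs).** Consider a $\Lambda$-monotone run on an instance with $8dn_p<e^\Lambda$. Suppose that every iterate $x$ has the following properties.

1. $C(x)=H(w,v)\oplus E$, where $w_jb_jb_j^\top$ is the total contribution of the edge variables for edge $j$.
2. All $v_j\ge8\Lambda$, and $1+\sum_jv_j\le36\Lambda L\,\lambda_{\max}(P(x))$.

If all $w_j\le1$ initially, then no $x^t$ with $t<L/(2\Lambda)$ is a $\Lambda$-solution.

*Proof.* Whenever a step is taken, $Y_t\succeq e^{-\Lambda}I/n_p$. If the step changes an edge variable $i$ for edge $j$, then
$$d\|P_i\|\,b_j^\top Z_tb_j\ge\langle C_i,Z_t\rangle\ge e^{-\Lambda}\langle P_i,Y_t\rangle\ge e^{-2\Lambda}\|P_i\|/n_p.$$
This forces $b_j^\top Z_tb_j>8e^{-3\Lambda}$. By Lemma 3.2 and induction on $t$, all edges $j>1+2\Lambda t$ still have their initial weights in $x^t$.

For $t<L/(2\Lambda)$, we therefore have $w_{L+1}\le1$. Lemma 3.1 gives
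$$\lambda_{\min}(C(x^t))\le\frac{36\Lambda L}{\mu}\lambda_{\max}(P(x^t))<\frac{\lambda_{\max}(P(x^t))}\Lambda.\qquad∎$$

### 3.3 Proof of Theorem 1.2

Set $L=\lfloor R/(60\Lambda)\rfloor\ge R/(120\Lambda)$ and $\gamma=\min\{\rho,d\}/2$. The definition of $R$ gives
$$L+1\le n_c,\qquad2\bar w\le d,\qquad8L\bar w\le R^3/2\le\gamma\min\{n_p,d\}. \tag{2}$$
Every $P_i$ will be diagonal with a single nonzero entry, equal to $1$. We call its position the *row* of variable $i$. Thus $x_i^0=1/d$.

**Edge variables.** Each variable for edge $j$ has covering matrix $\gamma b_jb_j^\top$, of norm at most $\rho$.

- If $\gamma\ge\bar w$, use one variable per edge. Place up to $\lfloor\gamma/\bar w\rfloor$ variables in each row, and set $x_i^\star=\bar w/(2\gamma)$. This uses $L+1\le d/2$ variables and at most $\lceil4L\bar w/\gamma\rceil\le n_p$ rows. Each initial edge weight is $\gamma/d\le1$.
- If $\gamma<\bar w$, use $\lceil\bar w/\gamma\rceil$ variables per edge. Give each its own row, and set $x_i^\star=1/2$. By (2), the number of variables and rows is at most $4L\bar w/\gamma\le\min\{n_p,d\}/2$. Each initial edge weight is at most $2\bar w/d\le1$.

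**Anchor variables.** The remaining variables, at least $d/2$ of them, all use the first row and have $x_i^\star=0$. Each has a diagonal covering matrix, with entry $0$ at coordinate $0$ and arbitrary entries in $[16\Lambda,32\Lambda]$ at coordinates $1,\dots,L$. In particular, these matrices may be chosen distinct. The width of the instance is at most $\rho$.

**Verification.** In both cases $P(x^\star)\preceq I/2$, and $x^\star$ gives each edge weight at least $\bar w/2$. By Lemma 3.1, the instance is feasible.

Let $a$ be the sum of the anchor variables at an iterate $x$. Then $1/2\le a\le\lambda_{\max}(P(x))$ and $16\Lambda a\le v_j\le32\Lambda a$. These inequalities give the second hypothesis of Lemma 3.3. The first holds by construction, and $8dn_p<e^\Lambda$ holds by the choice of $\Lambda$. Reaching a $\Lambda$-solution therefore takes at least $L/(2\Lambda)\ge R/(240\Lambda^2)$ steps.

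On this instance Algorithm 1 has $K\le\Lambda$, so its iterates form a $\Lambda$-monotone run. By Lemma 2.2, the run ends at a $3$-solution, and $3\le\Lambda$. ∎

**Other starting points.** Lemma 3.3 uses $x^0$ only through its listed hypotheses. When $n_p=1$, the lower bound for monotone runs therefore holds from any $x^0\ge0$ with $\sum_ix_i^0=1$ that is fixed before the covering matrices are chosen. To see this, assign the edges to the $L+1$ smallest coordinates of $x^0$. Each is at most $2/d$, and their sum is at most $1/2$, so the verification is unchanged.

### 3.4 Proof of Theorem 1.3

Set $L=\lfloor R'/(60\Lambda)\rfloor$. Choose an integer $N\in[8\bar w,8\bar w+2L)$ such that $2L$ divides $N-L-1$. Then $N\le(60\Lambda L)^2\le\min\{d,\kappa\}$. Add one coordinate $e_*$, so that the dimension is $L+2\le n$, and put $\tau=32\Lambda L/N\le1$.

The vectors $p_i$ are $b_1,\dots,b_{L+1}$, together with $(N-L-1)/(2L)$ copies of each anchor vector
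$$e_*+\sqrt\tau\,e_j,\qquad e_*-\sqrt\tau\,e_j\qquad(1\le j\le L).$$
Let $P_i=p_ip_i^\top$ and $C_i=NP_i$.

Pair each anchor with one that has the same $j$ and the opposite sign. If paired variables are equal, then $P(x)$ has no entries between $e_*$ and the other coordinates. The same then holds for both density matrices, so paired variables have equal gradients. By induction, Algorithm 1 keeps them equal. Writing $a$ for the sum of the anchor variables, we get
$$C(x)=H(w,v)\oplus(Na),\qquad\sum_jv_j=N\tau a=32\Lambda La.$$

For feasibility, give each edge variable the value $1/16$, and spread total weight $1/4$ evenly over the anchors. Since $\sum_jb_jb_j^\top\preceq4I$, we have $P(x^\star)\preceq I/2$. Since $N/16\ge\bar w/2$ and $N/4\ge1$, we have $C(x^\star)\succeq I$.

Initially $w_j=1/\|b_j\|^2\le1$. There are at least $N/2$ anchors, each starting at $1/(N(1+\tau))$. Thus $a\ge1/4$ and all $v_j\ge8\Lambda$ throughout the run. Also $a\le\lambda_{\max}(P(x))$. Lemmas 3.3 and 2.2 now finish the proof as before. ∎

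## 4 Convergence Analysis

Fix $x^\star$ satisfying (1). A *phase* is a maximal set of iterations with the same value of $\lfloor4\phi_t/\epsilon\rfloor$. The iterations of a phase are consecutive. Since $-\log n\le\phi_t\le K$ at every iteration, there are at most $5K/\epsilon$ phases. It suffices to bound the length $T$ of one phase.

### 4.1 Averaging square roots

**Lemma 4.1 (Stability).** For $s\le t$,
$$\langle Z_s^{1/2},Z_t^{1/2}\rangle\ge e^{-(\phi_t-\phi_s)/2},\qquad\|Z_s^{1/2}-Z_t^{1/2}\|_F^2\le\phi_t-\phi_s.$$

*Proof.* By Golden–Thompson and $C(x^s)\preceq C(x^t)$,
$$\operatorname{Tr}\big(e^{-C(x^s)/2}e^{-C(x^t)/2}\big)\ge\operatorname{Tr}e^{-(C(x^s)+C(x^t))/2}\ge e^{-\phi_t}.$$
Multiplying by $e^{(\phi_s+\phi_t)/2}$ gives the first claim. The second follows because both square roots have Frobenius norm $1$. ∎

For a set $\mathcal T$ of iterations, define
$$Q(\mathcal T)=\sum_{t\in\mathcal T}\sum_{i\in W_t}x_i^\star g_i^t.$$

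**Lemma 4.2 (Long phases have large gradients).** If $\mathcal T$ is a nonempty subset of one phase, then $Q(\mathcal T)\ge\epsilon^2|\mathcal T|^2/(36M)$.

*Proof.* Let $U$ be the average of $Z_t^{1/2}$ over $\mathcal T$. Lemma 4.1 gives $\|U\|_F^2\ge e^{-\epsilon/8}$. Define $q^t\in\mathbb R^d$ by
$$q_i^t=\sqrt{x_i^\star g_i^t}=\|(x_i^\star C_i)^{1/2}Z_t^{1/2}\|_F.$$
Using $C(x^\star)\succeq I$ and then the triangle inequality for each $i$,
$$1-\frac\epsilon{16}\le\|U\|_F\le\Big(\sum_i\|(x_i^\star C_i)^{1/2}U\|_F^2\Big)^{1/2}\le\Big\|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}q^t\Big\|.$$

Split each $q^t$ into its parts outside and inside $W_t$. By Lemma 2.2, each outside part has norm at most $\sqrt{1-\epsilon/2}\le1-\epsilon/4$, and so does their average. Each coordinate is nonzero in at most $M$ inside parts. By Cauchy–Schwarz, the average of the inside parts has norm at most $\sqrt{MQ(\mathcal T)}/|\mathcal T|$. This quantity must therefore be at least $3\epsilon/16\ge\epsilon/6$. ∎

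### 4.2 Charging gradients to the potential

A variable with a large gradient raises $\phi$ when it is updated. Moreover, its gradient can only have become large through a recent rise in $\phi$. These two observations give the two bounds below.

**Lemma 4.3 (Gradient bounds).** A phase of length $T\ge4(M+1)$ contains a set $\mathcal T$ of at least $T/2$ iterations such that
$$Q(\mathcal T)\le\frac{96KM}\epsilon\min\left\{d,\ \frac{Mdn_p}T\right\}, \tag{3}$$
$$Q(\mathcal T)\le2MT+2M^2\min\left\{\beta,\ \frac{\rho\min\{d,n_p\}}T\right\}. \tag{4}$$

*Proof.* At least $3T/4$ iterations $t$ have both $t-M$ and $t+1$ in the phase. Over these $t$, the quantities $\phi_{t+1}-\phi_{t-M}$ sum to at most $(M+1)\epsilon/4\le M/4$. At most $T/4$ of them exceed $M/T$. Let $\mathcal T$ consist of the others, so that
$$\phi_{t+1}-\phi_{t-M}\le M/T\qquad(t\in\mathcal T). \tag{5}$$
From $P(x^\star)\preceq I$ and $\|P_i\|\le\operatorname{Tr}P_i$, we also have
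$$x_i^\star\|P_i\|\le1,\qquad\sum_ix_i^\star\|P_i\|\le\min\{d,n_p\}. \tag{6}$$

*Proof of (3).* Apply Lemma 2.1 to the step at $t\in\mathcal T$. Each updated variable grows by at least $\epsilon x_i^0/(32K)$, and $ne^{-K}\le1/(dM)\le M/T$. Hence
$$\sum_{i\in W_t}x_i^0g_i^t\le\frac{96KM}{\epsilon T}. \tag{7}$$
By (6), $x_i^\star\le dx_i^0$. Summing (7) over $\mathcal T$ gives the first term in (3).

Inequality (7) also gives $g_i^t\le96KM/(\epsilon Tx_i^0)$ for each $i\in W_t$. Each $i$ occurs at most $M$ times, and $\sum_ix_i^\star/x_i^0\le dn_p$ by (6). This gives the second term.

*Proof of (4).* Fix $t\in\mathcal T$. By Lemma 2.2, each $i\in W_t$ is absent from some $W_s$ with $t-M\le s<t$. Partition $W_t$ accordingly into $M$ possibly empty sets $G_s$, with $G_s\cap W_s=\emptyset$. Put $D_s=\sum_{i\in G_s}x_i^\star C_i$.

Lemma 2.2 gives $\langle D_s,Z_s\rangle\le1$. By Lemma 4.1 and (5),
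$$\langle D_s,Z_t\rangle=\|D_s^{1/2}Z_t^{1/2}\|_F^2\le2\langle D_s,Z_s\rangle+2\|D_s\|\,\|Z_t^{1/2}-Z_s^{1/2}\|_F^2\le2+\frac{2M}T\|D_s\|.$$
Sum over $s$ and then over $t$. The bound $\|D_s\|\le\beta$ gives the first term of the minimum in (4). For the second, use $\sum_s\|D_s\|\le\rho\sum_{i\in W_t}x_i^\star\|P_i\|$, the fact that each $i$ occurs at most $M$ times, and (6). ∎

### 4.3 Covering matrices with small blocks

We now reweight the density matrices so that none of them dominates any direction. The few iterations in which a given variable is updated then become negligible. This is a soft form of outlier removal [DV04], and we find the weights with a log-determinant program like that of [Bar98].

**Lemma 4.4 (Reweighting).** Let $A_1,\dots,A_T$ be positive definite of order $\ell$, and let $\theta>\ell/T$. There are weights $\omega_t\in(0,1)$ with
$$\sum_t(1-\omega_t)=\frac\ell\theta,\qquad\omega_tA_t\preceq\theta\sum_s\omega_sA_s\quad\text{for all }t.$$

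*Proof.* For $z\in\mathbb R^T$, consider
$$F(z)=\log\det\Big(\sum_te^{z_t}A_t\Big)+\theta\sum_t(e^{z_t}-z_t).$$
The first term is at least $\ell z_t+\log\det A_t$ for every $t$. Averaging these bounds shows that $F(z)$ is at least a constant plus $\sum_t(\theta e^{z_t}-(\theta-\ell/T)z_t)$. So $F$ is coercive and has a minimizer.

At the minimizer, set $\omega_t=e^{z_t}$ and $S=\sum_t\omega_tA_t$. Stationarity gives
$$\operatorname{Tr}(S^{-1}\omega_tA_t)=\theta(1-\omega_t).$$
The left side is positive, so $\omega_t<1$. It is at most $\theta$, so $\omega_tA_t\preceq\theta S$. Summing over $t$ gives $\ell=\theta\sum_t(1-\omega_t)$. ∎

**Lemma 4.5 (Block bound).** If the covering blocks have size at most $k$, then every phase has length $T\le32kM/\epsilon^2$.

*Proof.* Put $\theta=\epsilon/(4M)$. We may assume $\theta T>k$, since otherwise the claim holds. Each $Z_t$ is block diagonal, with positive definite blocks $Z_{t,b}$. Apply Lemma 4.4 to each block separately, and set
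$$\tilde Z_t=\bigoplus_b\omega_{t,b}Z_{t,b},\qquad S=\sum_t\tilde Z_t.$$
Then $\tilde Z_t\preceq Z_t$ and $\tilde Z_t\preceq\theta S$.

Let $t_0$ be the first iteration of the phase. Monotonicity of the trace exponential within block $b$ gives $\operatorname{Tr}Z_{t,b}\le e^{\epsilon/4}\operatorname{Tr}Z_{t_0,b}$. Hence $\sum_b\max_t\operatorname{Tr}Z_{t,b}\le2$, and so $\operatorname{Tr}S\ge T-2k/\theta$.

Each $i$ is updated at most $M$ times, so
$$\langle C_i,S\rangle\le M\theta\langle C_i,S\rangle+\sum_{t:\,i\notin W_t}g_i^t.$$
Multiply by $x_i^\star$ and sum over $i$. By $C(x^\star)\succeq I$ and Lemma 2.2,
$$(1-\epsilon/4)(T-2k/\theta)\le(1-\epsilon/2)T.$$
Therefore $T\le8k/(\epsilon\theta)=32kM/\epsilon^2$. ∎

### 4.4 Proof of Theorem 1.4

Consider a phase of length $T\ge4(M+1)$; shorter phases have length $\tilde O(1)$. Lemmas 4.2 and 4.3 give
$$T^2\le K^{O(1)}\min\left\{d,\ \frac{dn_p}T,\ T+\beta,\ T+\frac{\rho\min\{d,n_p\}}T\right\}.$$
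Since $\beta,\rho\ge1$, it follows that
$$T\le K^{O(1)}\min\left\{\sqrt d,\ (dn_p)^{1/3},\ \sqrt\beta,\ (\rho d)^{1/3},\ (\rho n_p)^{1/3}\right\}.$$
Lemma 4.5 adds the bound $T\le K^{O(1)}\min\{k,n_c\}$. Multiplying by the number of phases proves the theorem. ∎

If $C_i\preceq\kappa P_i$ for all $i$, then $\beta\le\kappa$. This gives the upper bound in the third row of the table in Section 1.5.

## 5 Future Work

**Dependence on accuracy.** Lemma 4.5 yields $O(k\epsilon^{-6}\log^3(nd\rho/\epsilon))$ iterations in total. For $k=1$, this falls short of the $\epsilon^{-3}$ dependence claimed in [JLL+20]. The right exponent for Algorithm 1 remains to be determined.

**Constant width.** Our anchors need width of order $\epsilon^{-1}\log(nd)$ so that the density matrix is localized from the first iteration. We have not proved that Theorem 1.4 is tight below this width.

## A Technical lemma

*Proof of Lemma 2.1.* Put $\eta=1/(16K)$ and $h(r)=\langle B,e^{-\Psi-rB}\rangle$ for $r\in[0,1]$. Work in an eigenbasis of $\Psi_r=\Psi+rB$, with eigenvalues $\lambda_i$. The derivative formula for the matrix exponential gives
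$$-h'(r)=\sum_{i,j}B_{ij}^2\nu_{ij}\ge0,\qquad\nu_{ij}=\int_0^1e^{-s\lambda_i-(1-s)\lambda_j}\,ds.$$

Since $0\preceq B\preceq\eta\Psi_r$, the matrix $B$ vanishes on the kernel of $\Psi_r$, and we discard those indices. On the remaining ones, $E=\Psi_r^{-1/2}B\Psi_r^{-1/2}$ satisfies $E^2\preceq\eta E$. Hence $\sum_jB_{ij}^2/\lambda_j\le\eta B_{ii}$.

For $\delta=\lambda_j-\lambda_i\ge0$, with the quotient below read as $1$ when $\delta=0$,
$$\lambda_j\nu_{ij}=e^{-\lambda_i}(\lambda_i+\delta)\frac{1-e^{-\delta}}\delta\le(1+\lambda_i)e^{-\lambda_i}.$$
Counting each pair from its smaller eigenvalue, we obtain
$$-h'(r)\le2\eta\sum_i(1+\lambda_i)e^{-\lambda_i}B_{ii}.$$

The terms with $\lambda_i\le2K$ contribute at most $h(r)/3\le h(0)/3$. For the others, $B_{ii}\le\eta\lambda_i$, and $\lambda(1+\lambda)e^{-\lambda}$ is decreasing for $\lambda\ge2$. Each such term is therefore at most $e^{-2K}$. It follows that $h(r)\ge\frac23h(0)-ne^{-2K}$ on $[0,1]$, and
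$$\operatorname{Tr}e^{-\Psi}-\operatorname{Tr}e^{-\Psi-B}=\int_0^1h(r)\,dr\ge\tfrac23h(0)-ne^{-2K}.$$
Divide by $\operatorname{Tr}e^{-\Psi}\ge e^{-K}$ and use $-\log(1-y)\ge y$. ∎
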